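# Superlinear Separation of Radiant Sets: Sharp Bounds on the Dimension of the Dual

Claude

*Autonomous unpublished manuscript*

**Abstract:** The duality theory of radiant sets replaces linear functionals by the infinite dimensional cone of continuous superlinear functions. We ask how far this cone can be reduced. Consider a family of superlinear functions on a normed space of dimension $n\ge2$, with Lipschitz constants at most $\Lambda\ge1$, which spans at most $m\ge1$ dimensions modulo linear functionals. We prove that it fails to separate some point of the unit ball from a closed radiant set whose distance from the point is at least a constant times
$$\frac1\Lambda+\sqrt{\frac{n}{(n+m)\Lambda}}\,.$$
For the Euclidean norm we construct families which attain this order. The constants are absolute. For each fixed $\Lambda$ there are other norms for which a distance below $1/2$ requires $m$ to be exponential in $n$. For weak separation, a single evenly radiant set, which exists in every space of dimension at least two, requires the dimension of the continuum. The estimates carry over to second conjugates and duality gaps of Lipschitz radiant functions.

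**Key words:** *radiant sets, superlinear separation, abstract convexity, lower bounds, generalized conjugacy, duality gap*

**Mathematics Subject Classification:** *26B25, 46B07, 49N15, 52A30*

## 1 Introduction

A subset of a real normed space $X$ is radiant if it contains the segment joining the origin to each of its points. Zaffaroni [12, 13] showed that such sets have a dual description in the cone $L$ of continuous superlinear functions. If $A$ is nonempty, closed and radiant and $x\notin A$, then some $p\in L$ satisfies $p(x)>1$ and $p\le1$ on $A$. This result, and a weak version which defines the evenly radiant sets, lead in [13] to two polarities and two conjugations.

In $\mathbb R^n$, Shveidel [11] had obtained separation by minima of at most $n$ linear functions. A reason given in [13] for using $L$ is that $L$ is convex, while the class of these minima is not. Polar sets are then convex and conjugates are quasiconvex. The price is that the dual variable ranges over an infinite dimensional set, even when $X$ is a plane. It is natural to ask how many dimensions a convex class of separators really needs.

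Several smaller classes are known. The normlinear functions $\ell-\lambda\|\cdot\|$, with $\ell$ linear and $\lambda\geq0$, add one dimension to the dual space $X'$, and they suffice for closed radiant sets when the norm is locally uniformly rotund [14]. García-Castaño and Melguizo-Padial [3] proved that the associated Bishop–Phelps cones can be taken arbitrarily narrow around every direction exactly when every point of the unit sphere is denting. In [4] they separate radiant sets in any normed space by axial functions, with explicit Lipschitz estimates.

These classes differ in the size of their separators. In Euclidean space, a point of the unit ball at distance $\delta$ from a radiant set can be cut off by an axial function with Lipschitz constant of order $\delta^{-1}$, whereas normlinear functions may need $\delta^{-2}$. We determine what lies between these cases.

Call *rank* of a family the dimension of its span modulo $X'$. Call *error* the supremum of the distances at which it fails to separate a point of the unit ball from a closed radiant set. For $n\ge2$, $m\ge1$ and $\Lambda\ge1$ put
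$$\Phi(n,m,\Lambda)=\frac1\Lambda+\sqrt{\frac{n}{(n+m)\Lambda}}\,.\tag{1}$$
Our main result is that, in every normed space of dimension at least $n$, a family of $\Lambda$-Lipschitz superlinear functions of rank at most $m$ has error at least $\Phi/64$. In Euclidean $\mathbb R^n$ there is such a family with error at most $C\Phi$, where $C$ is absolute. Thus in Euclidean space the first $n$ nonlinear generators improve on the norm alone by no more than a constant factor. The error $O(1/\Lambda)$, which is available in the whole of $L$, needs rank of order $n\Lambda$ for large $\Lambda$.

Three further results delimit this one. If superlinearity is dropped, rank $O(n\log\Lambda)$ gives error $O(1/\Lambda)$ in Euclidean space, for $\Lambda\geq2$. For fixed $\Lambda$ and suitable other norms, error below $1/2$ needs rank exponential in $n$. Finally, if $\dim X\ge2$, weak separation needs rank at least the continuum, even with no bound on the Lipschitz constants.

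The qualitative study of small generating families goes back to the finite supremal generators of Kutateladze and Rubinov [8]. The cost of keeping convexity inside a finite dimensional space also appears, for approximation in one variable, in the theory of shape preserving widths [7]. We know of no earlier lower bound relating rank, Lipschitz constant and error for arbitrary families of separators.

The proofs borrow some classical devices. The main lower bound combines a count of contact points through the volume of their slopes, as in Alexandrov's maximum principle, with an averaging of translates of the kind used in covering problems [10]. The construction uses Kashin's theorem [5]. The exponential bound uses the trace norm method of communication complexity [9]; see [1] for related obstructions to the sketching of norms.

Section 2 contains the lower bounds which hold for every norm, for closed and for evenly radiant sets. Section 3 gives the Euclidean construction and examines the roles of superlinearity and of the norm. Section 4 deals with conjugate functions, and Section 5 with the duality gap of a maximization problem.

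## 2 Separation by Families of Given Rank

Let $X$ be a real normed space, with closed unit ball $B$ and unit sphere $S$. Let $H$ be the vector space of Lipschitz, positively homogeneous functions on $X$, and let $\|p\|$ denote the Lipschitz constant of $p\in H$. The cone $L$ is contained in $H$, and $\|p\|=\sup_B|p|$ for $p\in L$. We write $[p>1]$, $[f\le k]$, and so on, for level sets.

We say that $p$ *separates* $x$ from $A$ if $p(x)>1$ and $p\le1$ on $A$. It *weakly separates* $x$ from $A$ if $p(x)\ge1$ and $p<1$ on $A$. A set is *evenly radiant* if every point outside it is weakly separated from it by some $p\in L$.

**Definition 2.1.** *Let $M\subseteq H$ and let $\pi:H\to H/X'$ be the quotient map. The rank of $M$ is the algebraic dimension of the span of $\pi(M)$. We say that $M$ is bounded by $\Lambda$ if $\|p\|\le\Lambda$ for all $p\in M$. The error of $M$ is*
$$\operatorname{err}M=\sup\operatorname{dist}(x,A),$$
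*where the supremum is over all nonempty closed radiant sets $A$ and all $x\in B$ such that no member of $M$ separates $x$ from $A$.*

Since $0\in A$, we always have $\operatorname{err}M\le1$. Passing to the convex hull of $M$ preserves its rank and its bound, and does not increase its error. Hence there is no loss in considering convex families. In $\mathbb R^n$, a family of rank $m$ spans between $m$ and $m+n$ dimensions.

### 2.1 Closed Radiant Sets

**Theorem 2.2.** *Let $n\ge2$ and $m\ge1$ be integers, let $\Lambda\ge1$ and let $\dim X\ge n$. If $M\subseteq L$ has rank at most $m$ and is bounded by $\Lambda$, then*
$$\operatorname{err}M\ge\tfrac1{64}\,\Phi(n,m,\Lambda).$$

The idea is that a separator must bend near the point which it separates. If the rank is small, a single convex combination of separators bends near many points, and this is incompatible with its Lipschitz constant. We first isolate the last step.

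Let $Y$ be a normed space of finite dimension $d\ge1$ and let $r>0$. A convex function $g:Y\to\mathbb R$ is called *$r$-curved at $t$* if there is $\ell\in Y'$ such that
$$g(t+v)\ge g(t)+\ell(v)+1\qquad\text{whenever }\|v\|=r.\tag{2}$$
This property persists when a finite convex function is added to $g$: it is enough to add to $\ell$ a subgradient of that function at $t$.

**Lemma 2.3.** *Let $g:Y\to\mathbb R$ be convex and $\Gamma$-Lipschitz, and let the points of $T\subseteq Y$ have mutual distances at least $r$. Then $g$ is $r$-curved at no more than $(\Gamma r)^d$ points of $T$.*

*Proof:* For each such point $t$ choose $\ell_t$ as in (2). The Lipschitz condition gives $\ell_t(v)+1\le\Gamma r$ for $\|v\|=r$, so that $\|\ell_t\|\le\Gamma-1/r$. By convexity,
$$g(t+v)-g(t)-\ell_t(v)\ge\|v\|/r\qquad\text{for }\|v\|\ge r.$$
For two such points $t\ne t'$, apply this at $t$ with $v=t'-t$, apply it at $t'$ with $-v$, and add. We obtain $(\ell_{t'}-\ell_t)(v)\ge2\|v\|/r$, whence $\|\ell_{t'}-\ell_t\|\ge2/r$. The open balls of radius $1/r$ centred at the $\ell_t$ are therefore disjoint and lie in the ball of radius $\Gamma$ of $Y'$. Comparing volumes gives the claim. □

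*Proof of Theorem 2.2:* Since $\Phi\le2$, we may assume $16\operatorname{err}M<1$. Fix $r$ with $16\operatorname{err}M<r\le1$. Choose $w\in S$ and $\varphi\in X'$ with $\|\varphi\|=\varphi(w)=1$. Let $Y$ be a subspace of $\ker\varphi$ of dimension $d=n-1$, and put $Z=\mathbb Rw+Y$. For $p\in L$ define the convex function $\tilde p(y)=-p(w+y)$ on $Y$.

Let $T$ be a maximal subset of $B\cap Y$ with mutual distances at least $r$. It is finite, and the balls of radius $r$ around its points cover $B\cap Y$. Hence $|T|\ge r^{-d}$.

We first attach a separator to each $t\in T$. Put
$$C_t=\{\lambda(w+y):\ \lambda>0,\ y\in Y,\ \|y-t\|<r\},\qquad A_t=(B\cap Z)\setminus C_t.$$
The set $A_t$ is compact and radiant. If $z\in Z$ and $\|z\|<r/4$, then $1+\varphi(z)>3/4$ and
$$w+t+z=(1+\varphi(z))(w+y),\qquad y=t+\frac{z-\varphi(z)(w+t)}{1+\varphi(z)}\in Y.$$
Here $\|y-t\|\le4\|z\|<r$, so $w+t+z\in C_t$. It follows that the point $(w+t)/4\in B$ has distance at least $r/16>\operatorname{err}M$ from $A_t$. Thus some $p_t\in M$ satisfies $p_t(w+t)>4$ and $p_t\le1$ on $A_t$.

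If $y\in Y$ and $\|y-t\|=r$, then $(w+y)/3\in A_t$, and so $p_t(w+y)\le3$. Hence $\tilde p_t$ is $r$-curved at $t$, with $\ell=0$. In particular
$$\Lambda r\ge1.\tag{3}$$

Now we use the rank. Let $K$ be the convex hull of $\{p_t:t\in T\}$. Then $Q=\pi(K)$ is a polytope of some dimension $k\le m$. Put $s=\lceil m/d\rceil$. For $\tau=(t_1,\dots,t_s)\in T^s$ define
$$q_\tau=\frac1s\sum_{i=1}^sp_{t_i}\in K,\qquad Q_\tau=\tfrac12\big(\pi(q_\tau)+Q\big)\subseteq Q.$$
Each $Q_\tau$ occupies a fraction $2^{-k}$ of the $k$-dimensional volume of $Q$; if $k=0$, it equals $Q$. By averaging, there is $g\in K$ such that $\pi(g)\in Q_\tau$ for at least $2^{-m}|T|^s$ tuples $\tau$.

For each of these tuples there are $q\in K$ and $\ell\in X'$ with
$$2s\,g=p_{t_1}+\dots+p_{t_s}+s\,q+\ell.$$
Every term on the right is superlinear. Therefore $2s\tilde g$ is $r$-curved at each of $t_1,\dots,t_s$. But $2s\tilde g$ is convex and $2s\Lambda$-Lipschitz, so by Lemma 2.3 there are at most $(2s\Lambda r)^{ds}$ such tuples. We conclude that
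$$2^{-m}r^{-ds}\le(2s\Lambda r)^{ds}.$$
Since $ds\ge m$, this yields
$$4s\Lambda r^2\ge1.\tag{4}$$

Finally $s\le1+2m/n\le2(n+m)/n$. Letting $r$ decrease to $16\operatorname{err}M$ in (3) and (4), we obtain
$$\frac1\Lambda\le16\operatorname{err}M,\qquad\sqrt{\frac n{(n+m)\Lambda}}\le32\sqrt2\,\operatorname{err}M.$$
The sum of these inequalities proves the theorem. □

In an infinite dimensional space we may let $n\to\infty$.

**Corollary 2.4.** *If $X$ is infinite dimensional, then every $M\subseteq L$ of finite rank which is bounded by $\Lambda\ge1$ has error at least $1/(64\sqrt\Lambda)$.*

Example 3.3 will show that normlinear functions attain this order in Hilbert space. There, no finite number of additional generators improves on them by more than an absolute factor.

### 2.2 Evenly Radiant Sets

Strict and weak separation are developed in parallel in [13], but they behave very differently with respect to rank. For closed radiant subsets of $\mathbb R^n$, rank one is enough when the Lipschitz constants are unrestricted. For evenly radiant sets, no countable rank is enough.

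**Theorem 2.5.** *Let $\dim X\ge2$. There are a function $f\in H$, with $\frac12\|x\|\le f(x)\le\|x\|$, and a set $D\subseteq[f=1]$ of the cardinality of the continuum, with the following properties.*

*a) The open bounded set $A=[f<1]$ is evenly radiant.*

*b) The members of any family $M\subseteq L$ weakly separate at most $\max\{\aleph_0,\operatorname{rank}M\}$ points of $D$ from $A$.*

*In particular, a family $M\subseteq L$ which weakly separates from $A$ every point outside $A$ has rank at least the continuum.*

*Proof:* Take linearly independent vectors $w,v$, and let $\mathcal C\subset[0,1]$ be the middle thirds Cantor set. Put
$$W=\{\lambda(w+tv):\lambda\ge0,\ t\in\mathcal C\},\qquad f(x)=\|x\|-\tfrac12\operatorname{dist}(x,W),\qquad D=W\cap S.$$
Then $f$ is positively homogeneous, $\|f\|\le3/2$, and the stated bounds hold.

a) Given $x\notin A$, choose $\varphi\in X'$ with $\varphi(x)=1$. Consider the function of axial type
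$$p(y)=f(x)\varphi(y)-\tfrac32\|y-\varphi(y)x\|.$$
It belongs to $L$, and $p(x)=f(x)\ge1$. If $\varphi(y)\ge0$, the Lipschitz condition gives $p(y)\le f(y)$. Otherwise $p(y)\le0\le f(y)$. Hence $p<1$ on $A$.

b) Choose $M_0\subseteq M$ whose image under $\pi$ is a basis of the span of $\pi(M)$. Let $E\subseteq\mathbb R$ be the set of points at which $s\mapsto\|w+sv\|$, or one of the functions $s\mapsto p(w+sv)$ with $p\in M_0$, is not differentiable. Each of these functions is convex or concave, and so has only countably many such points. Thus $|E|\le\max\{\aleph_0,\operatorname{rank}M\}$. Outside $E$, the function $s\mapsto p(w+sv)$ is differentiable for every $p\in M$.

Suppose that $t\in\mathcal C$ and that $p\in M$ weakly separates $x=(w+tv)/\|w+tv\|$ from $A$. We show that $t\in E$. By homogeneity $p\le f$, and so $p(x)=f(x)=1$.

For $s\in\mathbb R$, $t'\in\mathcal C$ and $\lambda\ge0$ we have
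$$|s-t'|\le|1-\lambda|+|s-\lambda t'|\le c^{-1}\|w+sv-\lambda(w+t'v)\|,$$
where $c>0$ depends only on $w$ and $v$. Hence the function $h(s)=\|w+sv\|-p(w+sv)$ satisfies
$$h(t)=0,\qquad h(s)\ge\tfrac12\operatorname{dist}(w+sv,W)\ge\tfrac c2\operatorname{dist}(s,\mathcal C).$$
If $h$ were differentiable at $t$, its derivative there would be zero. Let $s_j$ be the midpoint of the interval of length $3^{-j}$ which contains $t$ in the construction of $\mathcal C$. Then $0<|s_j-t|\le3^{-j}/2$ and $\operatorname{dist}(s_j,\mathcal C)=3^{-j}/6$. Thus $h(s_j)\ge\frac c6|s_j-t|$, which excludes a zero derivative. Hence $t\in E$. □

If $X$ is separable, $L$ itself has the cardinality of the continuum, so this bound is attained.

## 3 Families of Small Rank

We now show that Theorem 2.2 is sharp in all three parameters. The Euclidean norm is denoted by $|\cdot|$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For all integers $n\ge2$, $m\ge1$ and all $\Lambda\ge1$, the Euclidean space $\mathbb R^n$ admits a convex family $M\subseteq L$, of rank at most $m$ and bounded by $\Lambda$, such that*
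$$\operatorname{err}M\le C\,\Phi(n,m,\Lambda).$$

The proof needs two lemmas. The first holds in every normed space. It is a quantitative form of the argument of [13, Proposition 2.1]; compare also [4, Theorem 4.1].

**Lemma 3.2.** *Let $V\subseteq H$ be a convex cone containing $X'$, and let $\theta,\Gamma>0$. Suppose that for every $u\in S$ and every $\omega$ with $\theta\le\omega<1/2$ there is $\psi\in V$ such that*
$$\|\psi\|\le\Gamma,\qquad\psi\ge0,\qquad\psi(u)=0,\qquad\psi(y)\ge\omega\ \text{ if } y\in S,\ \|y-u\|\ge\omega.\tag{5}$$
*Then the convex family $\{p\in-V:\|p\|\le(1+2\Gamma)/\theta\}$ has error at most $2\theta$.*

*Proof:* Let $A$ be nonempty, closed and radiant, and let $x\in B$ satisfy $\operatorname{dist}(x,A)>2\theta$. Write $x=\rho u$ with $u\in S$. Then $2\theta<\rho\le1$, so $\omega=\theta/\rho$ lies in $[\theta,1/2)$. Take $\psi$ as in (5), take $\varphi\in X'$ with $\|\varphi\|=\varphi(u)=1$, and put
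$$p=\frac{\varphi-\psi/\omega}{\rho-\theta}\in-V.$$
Then $p(x)=\rho/(\rho-\theta)>1$. Since $\rho-\theta>\theta$ and $\rho/(\rho-\theta)<2$, we also have $\|p\|\le(1+2\Gamma)/\theta$.

Let $\lambda y\in A$, with $\lambda>0$ and $y\in S$. If $\|y-u\|\ge\omega$, then $p(\lambda y)\le0$. Otherwise
$$\|(\rho-\theta)y-x\|\le\theta+\rho\omega=2\theta,$$
so $(\rho-\theta)y\notin A$. As $A$ is radiant, $\lambda<\rho-\theta$, and hence $p(\lambda y)<1$. □

The lemma recovers the two extreme cases, which are quantitative forms of separation results in [4] and [14].

**Example 3.3.** a) In any normed space take $V=-L$ and $\psi=2\operatorname{dist}(\cdot,\mathbb R_+u)$. For $y\in S$ and $\lambda\ge0$ we have $\|y-u\|\le\|y-\lambda u\|+|\lambda-1|\le2\|y-\lambda u\|$. So (5) holds with $\Gamma=2$, and the family $\{p\in L:\|p\|\le\Lambda\}$ has error at most $10/\Lambda$.

b) In a Hilbert space take $V=X'+\mathbb R_+|\cdot|$ and $\psi(y)=\frac2\theta(|y|-\langle u,y\rangle)$. On $S$ we have $\psi(y)=|y-u|^2/\theta$, so (5) holds with $\Gamma=4/\theta$. Take $\theta=3/\sqrt\Lambda$. It follows that the normlinear functions with $\|p\|\le\Lambda$ have error at most $6/\sqrt\Lambda$, the claim being trivial if $\theta\geq1/2$.

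To interpolate between these cases we use Kashin's theorem [5] in the following form. There is an absolute constant $\gamma\in(0,1]$ such that, for every $n$, there are $N=2n$ linear functionals $a_1,\dots,a_N$ on $\mathbb R^n$ with
$$\frac1N\sum_ia_i(z)^2=|z|^2,\qquad\gamma|z|\le\frac1N\sum_i|a_i(z)|\le|z|\qquad(z\in\mathbb R^n).$$
Put $R=2/\gamma\ge2$. For $u\ne0$ let $I(u)=\{i:|a_i(u)|\le R|u|\}$. At most $N/R^2$ indices lie outside $I(u)$. By the Cauchy–Schwarz inequality they contribute at most $|z|/R$ to $\frac1N\sum_i|a_i(z)|$. Therefore
$$\frac1N\sum_{i\in I(u)}|a_i(z)|\ge\frac{|z|}R\qquad\text{for all }u\ne0\text{ and all }z.\tag{6}$$

**Lemma 3.4.** *For all positive integers $J$ and $k$, the Euclidean space $\mathbb R^n$ admits a convex family $M\subseteq L$ of rank at most $4nk$, bounded by $25J^2k$, with error at most $4R^2/(Jk)$.*

*Proof:* Put $\eta=R/(Jk)$. For $1\le i\le N$, $\sigma=\pm1$ and $0\le j\le Jk$ consider the sublinear functions
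$$g_{i,\sigma,j}(y)=\max\{\sigma a_i(y),\ j\eta|y|\}.$$
We group them according to the residue of $j$ modulo $k$:
$$G_{i,\sigma,j}=\sum_{\substack{0\le j'\le Jk\\ j'\equiv j\ (\mathrm{mod}\ k)}}g_{i,\sigma,j'}.$$
There are at most $2Nk=4nk$ distinct functions $G_{i,\sigma,j}$. Each is a sum of at most $J+1\le2J$ terms, and each term lies between $0$ and $|a_i|+R|\cdot|$. Let $V$ be the convex cone generated by these functions and by $X'$. Then $-V\subseteq L$, and its rank is at most $4nk$.

Fix $u\in S$. For $i\in I(u)$ choose a sign $\sigma_i$ and an index $0\le j_i<Jk$ such that $\sigma_ia_i(u)$ belongs to the interval $\Delta_i=[j_i\eta,(j_i+1)\eta]$. Put
$$q=\frac1N\sum_{i\in I(u)}\big(G_{i,\sigma_i,j_i}+G_{i,\sigma_i,j_i+1}\big).$$
This function is sublinear, and $0\le q\le4J(1+R)|\cdot|\le6JR|\cdot|$.

Every term $g_{i,\sigma,j}$ of $q$ has a linear minorant which agrees with it at $u$. If $\sigma a_i(u)\ge j\eta$ we can take $\sigma a_i$, and if $\sigma a_i(u)\le j\eta$ we can take $j\eta\langle u,\cdot\rangle$. We use the first choice for $g_{i,\sigma_i,j_i}$ and the second for $g_{i,\sigma_i,j_i+1}$. Replacing every term of $q$ by its minorant gives a linear function $\ell\le q$ with $\ell(u)=q(u)$. In particular $\|\ell\|\le6JR$.

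For $y\in S$, the two terms just singled out exceed their minorants by at least $(j_i\eta-\sigma_ia_i(y))^+$ and $(\sigma_ia_i(y)-(j_i+1)\eta)^+$, respectively. The sum of these two numbers is
$$\operatorname{dist}(\sigma_ia_i(y),\Delta_i)\ge|a_i(y-u)|-\eta.$$
The remaining terms make nonnegative contributions to $q-\ell$. Hence (6) gives
$$(q-\ell)(y)\ge\frac{|y-u|}R-\eta\qquad(y\in S).$$

Set $\psi=2R(q-\ell)\in V$ and $\theta=2R\eta=2R^2/(Jk)$. Then $\psi(y)\ge2|y-u|-\theta$ on $S$. Thus (5) holds for every $\omega\ge\theta$, with $\Gamma=24JR^2$. Since $(1+2\Gamma)/\theta\le25J^2k$, Lemma 3.2 completes the proof. □

*Proof of Theorem 3.1:* If $\Lambda<25$, then $\Phi>1/25$ and we take $M=\{0\}$. If $m<4n$, then $\Phi\ge1/\sqrt{5\Lambda}$ and we use Example 3.3 b). In the remaining case put
$$k=\min\Big\{\Big\lfloor\frac m{4n}\Big\rfloor,\Big\lfloor\frac\Lambda{25}\Big\rfloor\Big\},\qquad J=\Big\lfloor\sqrt{\frac\Lambda{25k}}\Big\rfloor.$$
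Both are positive integers, with $4nk\le m$ and $25J^2k\le\Lambda$. Moreover
$$Jk\ge\frac{\sqrt{\Lambda k}}{10},\qquad k\ge\min\Big\{\frac{n+m}{10n},\frac\Lambda{50}\Big\}.$$
The family of Lemma 3.4 therefore has error at most $40R^2/\sqrt{\Lambda k}\le300R^2\,\Phi$. □

Together, Theorems 2.2 and 3.1 give the least possible error in Euclidean $\mathbb R^n$, up to absolute factors:

| rank | least error |
|---|---|
| $1\le m\le n$ | $\Lambda^{-1/2}$ |
| $n\le m\le n\Lambda$ | $\sqrt{n/(m\Lambda)}$ |
| $m\ge n\Lambda$ | $\Lambda^{-1}$ |

In particular, error at most $K/\Lambda$ forces $m\ge n\big(\Lambda/(64K)^2-1\big)$. This linear growth in $\Lambda$ is caused by superlinearity: without it, logarithmic growth suffices. The proof uses dyadic frequencies, in the spirit of Assouad's embedding [2].

**Proposition 3.5.** *There is an absolute constant $C$ such that, for all $n$ and all $\Lambda\ge2$, the Euclidean space $\mathbb R^n$ admits a convex family $M\subseteq H$ of rank at most $Cn\log\Lambda$, bounded by $\Lambda$, with error at most $C/\Lambda$.*

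*Proof:* For $0<\omega<1/2$ put $J(\omega)=\lceil\log_2(4R^2/\omega)\rceil$ and
$$F_\omega(t)=\sum_{j=0}^{J(\omega)}\Big(1-\cos\frac{2^jt}{2R}\Big).$$
Since $2^{J(\omega)}\le8R^2/\omega$, the function $\omega F_\omega$ is bounded by $16R^2$ and is $8R$-Lipschitz. If $\omega/(2R)\le|t|\le2R$, one of the numbers $2^j|t|/(2R)$ lies in $[1,2]$, and so $F_\omega(t)\ge1-\cos1>2/5$.

For $u\in S$ let $\psi$ be the positively homogeneous extension of
$$\psi(y)=\frac{5R^2\omega}N\sum_iF_\omega\big(a_i(y-u)\big)\qquad(y\in S).$$
On $S$ this function is bounded and Lipschitz with absolute constants. Hence $\|\psi\|\le\Gamma$ for an absolute $\Gamma$. Clearly $\psi\ge0$ and $\psi(u)=0$.

Let $y\in S$, $z=y-u$ and $|z|\ge\omega$. Apply (6) with the index set $I(z)$. The indices with $|a_i(z)|<|z|/(2R)$ contribute at most $|z|/(2R)$ to the left side, and every other index contributes at most $R|z|/N$. Hence at least $N/(2R^2)$ indices satisfy
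$$\frac\omega{2R}\le\frac{|z|}{2R}\le|a_i(z)|\le R|z|\le2R.$$
It follows that $\psi(y)\ge\omega$, so (5) holds.

Put $\theta=(1+2\Gamma)/\Lambda$. If $\theta\ge1/2$, take $M=\{0\}$. Otherwise let $V$ be spanned by $X'$, the norm, and the homogeneous extensions from $S$ of $\cos(2^ja_i/(2R))$ and $\sin(2^ja_i/(2R))$, for $i\le N$ and $0\le j\le J(\theta)$. The rank of $V$ is at most $1+4n(J(\theta)+1)=O(n\log\Lambda)$. By the addition formula for the cosine, $\psi\in V$ whenever $\theta\le\omega<1/2$. Lemma 3.2 applies. □

The lower bound of Theorem 2.2 holds for every norm, but Theorem 3.1 does not. The next result applies even to separators which are not superlinear.

**Theorem 3.6.** *Let $\Lambda\ge1$ and $n\ge9\Lambda$. There is a norm on $\mathbb R^n$, depending on $\Lambda$, such that every $M\subseteq H$ which is bounded by $\Lambda$ and has error less than $1/2$ satisfies*
$$n+1+\operatorname{rank}M\ \ge\ \frac1{576\,n\Lambda^2}\exp\Big(\frac n{486\Lambda^2}\Big).$$

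For $\Lambda>20$ such families exist in $L$, by Example 3.3 a).

*Proof:* Put $q=\lceil8\Lambda\rceil\le9\Lambda$ and $b=\lfloor n/q\rfloor\ge n/(2q)$. Fix $b$ disjoint blocks of $q$ coordinates. A *transversal* is a set consisting of one coordinate from each block.

Let $\mathcal U$ be a maximal family of transversals, any two of which have fewer than $2b/q$ common elements. By Chernoff's inequality, a random transversal meets a given one in at least $2b/q$ elements with probability at most $e^{-b/(3q)}$. Maximality therefore gives
$$\nu:=|\mathcal U|\ge e^{b/(3q)}\ge\exp\Big(\frac n{486\Lambda^2}\Big).$$
By Hoeffding's inequality, and since $2^{n+1}e^{-2n}<1$, there are signs $\varepsilon_U=\pm1$ such that
$$\Big|\sum_{U\in\mathcal U}\varepsilon_U(-1)^{|U\cap W|}\Big|\le2\sqrt{n\nu}\qquad\text{for all }W\subseteq\{1,\dots,n\}.\tag{7}$$
Define $\|z\|$ as the largest of the numbers
$$\frac1n\sum_{i=1}^n|z_i|\qquad\text{and}\qquad\frac1b\sum_{i\in U}|z_i|\quad(U\in\mathcal U,\ \varepsilon_U=-1).$$

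Every $x\in\{-1,1\}^n$ has norm one. Let $x^U$ be obtained from $x$ by changing the signs on $U$. Let $A_x$ consist of $0$ and of the segments $[0,x^U]$ with $\varepsilon_U=-1$. This set is closed and radiant. For such $U$ and $\lambda\geq0$ we have $\|x/2-\lambda x^U\|\ge1/2+\lambda$. Hence $\operatorname{dist}(x/2,A_x)=1/2$, and there is $p_x\in M$ with
$$p_x(x)>2,\qquad p_x(x^U)\le1\quad\text{if }\varepsilon_U=-1.$$
If instead $\varepsilon_U=1$, the bound on intersections gives $\|x-x^U\|\le4/q\le1/(2\Lambda)$, so that $p_x(x^U)>3/2$.

Consider the matrix $P(x,y)=p_x(y)-5/4$, indexed by $\{-1,1\}^n$. Its rank $\rho$ is at most $n+1+\operatorname{rank}M$, and its entries have modulus at most $3\Lambda$. Moreover $\varepsilon_UP(x,x^U)\ge1/4$ for all $x$ and $U$.

Let $D(x,y)=\varepsilon_U$ if $y=x^U$ with $U\in\mathcal U$, and $D(x,y)=0$ otherwise. The symmetric matrix $D$ is diagonalized by the characters $x\mapsto\prod_{i\in W}x_i$, and its eigenvalues are the sums in (7). The trace norm of $P$ is at most $\sqrt\rho$ times its Hilbert–Schmidt norm. By the duality between operator norm and trace norm,
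$$\frac{2^n\nu}4\le\sum_{x,y}D(x,y)P(x,y)\le2\sqrt{n\nu}\cdot\sqrt\rho\cdot3\Lambda\,2^n.$$
Thus $\rho\ge\nu/(576\,n\Lambda^2)$. □

## 4 Conjugate Functions

A function is radiant if its lower level sets are radiant. The first conjugate introduced in [13] is
$$f^\vee(p)=\sup\{-f(y):p(y)>1\}.$$
For a real valued radiant $f$ and a family $M\subseteq L$, we form the second conjugate with dual variables restricted to $M$:
$$f^M(x)=\max\Big\{f(0),\ \sup\{-f^\vee(p):p\in M,\ p(x)>1\}\Big\}.$$
The term $f(0)$ is needed near the origin, where the supremum may be over the empty set. The function $f^M$ is radiant and $f^M\le f$. The error of $M$ measures exactly how far equality can fail.

**Theorem 4.1.** *For every $M\subseteq L$,*
$$\sup\{f(x)-f^M(x):\ x\in B,\ f\text{ radiant and 1-Lipschitz}\}=\operatorname{err}M.$$

*Proof:* Let $f$ and $x$ be as in the statement, and let $k>f^M(x)$. The set $A=[f\le k]$ is closed and radiant, and it contains $0$. If some $p\in M$ separated $x$ from $A$, we would have $f>k$ on $[p>1]$, and hence $f^M(x)\ge k$. So no such $p$ exists, and $\operatorname{dist}(x,A)\le\operatorname{err}M$. It follows that $f(x)\le k+\operatorname{err}M$. Letting $k$ decrease to $f^M(x)$ gives one inequality.

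Conversely, let $A$ be nonempty, closed and radiant, and suppose that no member of $M$ separates $x\in B$ from $A$. The function $f=\operatorname{dist}(\cdot,A)$ is 1-Lipschitz. It is radiant, because $f(\alpha y)\le\operatorname{dist}(\alpha y,\alpha A)=\alpha f(y)$ for $0\le\alpha\le1$. Every $p\in M$ with $p(x)>1$ exceeds $1$ at some point of $A$, so $f^\vee(p)=0$. Therefore $f(x)-f^M(x)=\operatorname{dist}(x,A)$. □

The other conjugation of [13] has the subdifferential
$$\partial^\wedge f(x)=\{p\in L:\ p(x)\ge1,\ f\ge f(x)\text{ on }[p\ge1]\}.$$
If $f(x)=1$, its members are exactly the functions in $L$ which weakly separate $x$ from $[f<1]$. Theorem 2.5 can thus be restated as follows.

**Corollary 4.2.** *If $\dim X\ge2$, there is a Lipschitz radiant function $f$ such that $\partial^\wedge f(x)\ne\emptyset$ at every point of $[f=1]$, and every $M\subseteq L$ which meets all these subdifferentials has rank at least the continuum.*

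## 5 An Application to Global Optimality

Let $f$ be radiant and 1-Lipschitz, and let $D\subseteq B$ be nonempty. Consider the problem of maximizing $f$ over $D$, with value $v=\sup_Df$. Let $D^\vee=\{p\in L:p\le1\text{ on }D\}$ be the polar of $D$.

Each $p\in L\setminus D^\vee$ certifies that $v\ge-f^\vee(p)$. If the certificates are taken from $M\subseteq L$, the best lower estimate is the dual value
$$v_M=\max\Big\{f(0),\ \sup_{p\in M\setminus D^\vee}\big(-f^\vee(p)\big)\Big\}.$$

**Theorem 5.1.** *Let $\dim X=n\ge2$, $m\ge1$ and $\Lambda\ge1$.*

*a) For every $M\subseteq L$ of rank at most $m$ and bounded by $\Lambda$, the supremum of the gap $v-v_M$ over these problems is at least $\Phi(n,m,\Lambda)/64$. This remains true if $D$ is required to be a segment issuing from the origin.*

*b) If the norm is Euclidean, there is a convex family of this kind for which $0\le v-v_M\le C\,\Phi(n,m,\Lambda)$ for all these problems, where $C$ is absolute.*

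*Proof:* A function $p\in M$ lies outside $D^\vee$ if and only if $p(x)>1$ for some $x\in D$. Hence $v_M=\sup_Df^M$, and Theorem 4.1 gives $0\le v-v_M\le\operatorname{err}M$. If $D=[0,x]$, then $v-v_M=f(x)-f^M(x)$, because both $f$ and $f^M$ are radiant. So the supremum of the gap equals $\operatorname{err}M$, already for segments. The two statements now follow from Theorems 2.2 and 3.1. □
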